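# Transportation on nearly round spheres and a Cantor term in the entropy formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a compact Riemannian manifold, relative entropy is bounded below by an explicit integral involving the Hessian of the optimal transport potential, with equality when the potential is $C^2$. This paper shows that the inequality can be strict even though all the data are smooth and the optimal map is continuous. Let $n\ge2$ and $0<\alpha<1/2$. There is a $C^\infty$ metric on $\mathbf S^n$, arbitrarily close to the round metric in $C^{2,\alpha}$, and a strictly positive $C^\infty$ density, such that the $W_2$ optimal map from normalized volume to this density is a homeomorphism whose derivative has a nonzero Cantor part. The singular set of the map consists of uncountably many disjoint pieces of hypersurface. Hence it is not countably rectifiable, and its $(n-1)$-dimensional measure is not $\sigma$-finite. Every connected closed manifold of dimension at least two has a metric that admits such a map, and on surfaces these metrics are $C^2$ dense.

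*Key words:* Wasserstein metric; relative entropy; partial regularity; rectifiability

2020 *Mathematics subject classification:* 49Q22, 35J96, 53C22

## 1. The entropy formula and the singular set

An optimal transport map between smooth densities need not be smooth, and its singularities can contribute to the relative entropy.

**Definition.** Let $M$ be a connected, compact $C^\infty$ Riemannian manifold of dimension $n\geq 2$ without boundary, with distance $d$ and volume $dq$. Let $\mu=e^{-U}dq$ and $\nu=v\mu$ be probability measures, where $U\in C^2(M)$, and put $\mathrm{Ent}(\nu\mid\mu)=\int\log v\,d\nu$. The *optimal map* $\Psi$ minimizes $\int d(q,\Psi(q))^2\mu(dq)$ among the maps that induce $\nu$ from $\mu$. The minimum is $W_2(\nu,\mu)^2$.

By McCann [13], the optimal map exists, is unique almost everywhere, and has the form $\Psi(q)=\exp_q(\nabla\psi(q))$ with $\psi$ semiconvex. The distributional Hessian of $\psi$ is the sum of $H\,dq$, where $H$ is the Alexandrov Hessian, and a singular measure with values in the nonnegative matrices. We write $\Delta_s\psi$ for the trace of this singular measure.

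Let $\Psi_t=\exp(t\nabla\psi)$, and let $A$ be $\mathrm{Hess}_q\,d(q,q')^2/2$ at $q'=\Psi(q)$. Blower [2, Lemma 2.1] showed that $\mathrm{Ent}(\nu\mid\mu)\ge\mathcal E(\psi)$, where

$$\mathcal E(\psi)=\int_M\Big(\mathrm{trace}\big(H-\log(A+H)\big)-\log J_{\exp_q}(\nabla\psi)+\int_0^1(1-t)\frac{d^2}{dt^2}U(\Psi_t)\,dt\Big)d\mu,\tag{1.1}$$

and that equality holds if $\psi\in C^2$. His argument also identifies the difference.

**Proposition 1.1.** *If the relative entropy is finite, then*

$$\mathrm{Ent}(\nu\mid\mu)=\mathcal E(\psi)+\int_Me^{-U}\,d\Delta_s\psi.\tag{1.2}$$

*The last term vanishes if and only if $\psi\in W^{2,1}(M)$.*

*Proof.* The Jacobian equation [4, Theorem 4.2] gives, almost everywhere,
$$\log v(\Psi)=U(\Psi)-U-\log\det(A+H)-\log J_{\exp_q}(\nabla\psi).$$
We expand $U(\Psi)-U$ by Taylor's formula along $\Psi_t$ and integrate. The first order term contributes
$$\int\langle\nabla U,\nabla\psi\rangle e^{-U}dq=\int\mathrm{trace}\,H\,d\mu+\int e^{-U}d\Delta_s\psi,$$
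which gives (1.2). A nonnegative matrix measure vanishes exactly when its trace does. ∎

The singular part of the derivative of a $BV$ map splits into a jump part, carried by a countably rectifiable set, and a Cantor part. The map belongs to $SBV$ when there is no Cantor part [1]. One may therefore ask whether, for smooth positive densities, the last term of (1.2) is just an integral over the hypersurfaces where $\Psi$ jumps.

**Definition.** The *singular set* $\Sigma$ is the complement of the largest open set on which $\Psi$ is a $C^\infty$ local diffeomorphism.

For smooth positive densities, $\Sigma$ is empty on the round sphere by Loeper [12], and on its small $C^4$ perturbations by Figalli, Rifford and Villani [7]. Discontinuities occur when the Ma–Trudinger–Wang condition fails [11], as it can in positive curvature [10]. De Philippis and Figalli [6] proved that $\Sigma$ always has measure zero, leaving its finer structure open; see also their survey [5]. For the quadratic cost between smooth Euclidean domains, Chen, Li, Li, Liu and Wu [3] have shown that the singular set has dimension at most $n-1$.

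The closest earlier examples are due to Mooney. In [14] he constructs convex solutions of $\det D^2u=1$ with fractal singular sets; these sets are $\mathcal H^{n-1}$-null and the solutions belong to $W^{2,1}_{\rm loc}$. In [15] he obtains a Cantor part for an equation whose right-hand side is not bounded away from zero.

In Theorem 4.3 we produce a Cantor part, and a singular set that is not $\sigma$-finite for $\mathcal H^{n-1}$, with $C^\infty$ positive densities. The metric is $C^\infty$ and is $C^{2,\alpha}$ close to that of the round sphere, for any given $\alpha<1/2$. The optimal map has no jumps, so the question above has a negative answer.

We describe the transport by its potential at the middle time. For $w\in C^\infty(M)$ and $-1\le\tau\le1$, let
$$\Phi_\tau(q)=\exp_q(\tau\nabla w(q)).$$
Let $J_\tau$ be the signed Riemannian Jacobian of $\Phi_\tau$, computed in parallel frames along these geodesics, and write $J_\pm=J_{\pm1}$.

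**Lemma 1.2.** *Suppose that*

(a) *$J_\tau>0$ on $M$ for $|\tau|<1$;*

(b) *$J_+$ and $J_-$ have the same zero set $Z$, and $\Phi_1,\Phi_{-1}$ are injective on $Z$;*

(c) *on a neighbourhood of $Z$, we have $|D^i(J_+-J_-)|\le C_{ij}J_+^{\,j}$ for all $i,j\ge0$.*

*Then $\Phi_{\pm1}$ are homeomorphisms. The map $\Psi=\Phi_1\circ\Phi_{-1}^{-1}$ is the optimal map from normalized volume to a measure with strictly positive $C^\infty$ density. Its potential $\psi$ is $C^1$, and*

$$\|\nabla\psi(\Phi_{-1}(q))\|=d(\Phi_{-1}(q),\Phi_1(q))=2\|\nabla w(q)\|.\tag{1.3}$$

*Proof.* For $|\tau|<1$ the map $\Phi_\tau$ is a covering homotopic to the identity, hence a diffeomorphism. The limits $\Phi_{\pm1}$ are therefore onto.

Suppose that $\Phi_1(q')=\Phi_1(q)$ with $q\notin Z$, and let $B$ be any ball about $q$. By the inverse function theorem, $\Phi_\tau(B)$ contains a fixed neighbourhood of $\Phi_1(q)$ for $\tau$ near $1$. It then contains $\Phi_\tau(q')$, so $q'\in B$. Hence $q'=q$. With (b), this shows that $\Phi_1$ is a homeomorphism, and likewise $\Phi_{-1}$.

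Define $\varphi_\tau(\Phi_\tau(q))=w(q)+\tau\|\nabla w(q)\|^2/2$. By the method of characteristics, for $|\tau|<1$ we have
$$\nabla\varphi_\tau\circ\Phi_\tau=\partial_\tau\Phi_\tau,\qquad \partial_\tau\varphi_\tau+\tfrac12\|\nabla\varphi_\tau\|^2=0.$$
The map $(\tau,q)\mapsto(\tau,\Phi_\tau(q))$ is a homeomorphism of $[-1,1]\times M$, so $\varphi_\tau\to\varphi_{\pm1}$ in $C^1$ as $\tau\to\pm1$. Integrating the equation along a minimizing geodesic gives
$$\varphi_1(q')-\varphi_{-1}(q)\le d(q,q')^2/4\qquad(q,q'\in M).$$
At a pair $(\Phi_{-1}(q),\Phi_1(q))$ the left side is $\|\nabla w(q)\|^2$ and the distance is at most $2\|\nabla w(q)\|$, so equality holds. Thus $\Psi$ is optimal by Kantorovich duality, with $\psi=2\varphi_{-1}$, and (1.3) holds.

The sets $\Phi_{\pm1}(Z)$ are null by Sard's theorem. The induced density therefore satisfies $v\circ\Phi_1=J_-/J_+$ off $Z$, and we set $v=1$ on $\Phi_1(Z)$. By Cramer's rule, each differentiation through $\Phi_1^{-1}$ introduces only smooth factors and negative powers of $J_+$. By (c), the function $v-1$ and all its derivatives tend to zero at $\Phi_1(Z)$. The mean value theorem, applied on a segment up to its first point in $\Phi_1(Z)$, shows that each of these functions, extended by zero, has derivative zero on that set. Hence $v\in C^\infty(M)$. ∎

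In section two we choose a metric for which $J_\pm$ vanish along a family of parallel circles of positive total area. In section three we reduce these circles to short arcs while preserving (c). In section four we extend $w$ to the whole sphere.

## 2. Geodesics on a perturbed sphere

In the Euclidean plane, the polar angle $w=\theta$ gives $J_\tau=1-\tau^2r^{-4}$, so both $J_+$ and $J_-$ have a simple zero on the unit circle. We replace this zero by a prescribed profile. The tool is Abel inversion, as in the Herglotz–Wiechert solution of the travel time problem. Gluck and Singer [9] used prescribed scattering of geodesics in a similar spirit to construct non-triangulable cut loci.

Fix smooth functions $\sigma,\omega,m_0\ge0$ on $\mathbf R$ as follows. The function $\sigma$ has integral one and support in $[-1/2,1/2]$. The function $\omega$ equals one on $[-1/2,1/2]$ and is positive exactly on $(-1,1)$. The zero set of $m_0$ is $[0,1]$. For $j\ge5$ let

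$$\sigma_j(x)=j^2\sum_{i\in\mathbf Z}\sigma\big(j^2(2^jx-i)\big),\qquad \omega_j(x)=\sum_{i\in\mathbf Z}\omega\big(j^2(2^jx-i)\big),$$

$$m=m_0+\sum_{j\ge5}e^{-j^2}\omega_j,\qquad K=\{x:m(x)=0\}.\tag{2.1}$$

Then $m$ is $C^\infty$. The compact set $K\subset[0,1]$ contains no dyadic rational, and its measure is at least $1-\sum_{j\geq5}2j^{-2}>1/2$. Also, $\sigma_j$ has period $2^{-j}$ and mean value one, and

$$m\ge e^{-j^2}\quad\text{on }\operatorname{supp}\sigma_j.\tag{2.2}$$

For small $k>0$ and small $\kappa\in C_c^\infty(1/2,5/4)$, consider the metric

$$g=dz^2+r^2d\theta^2+k^{-2}\cos^2(kz)\,g_{\mathbf S^{n-2}},\qquad z=k^{-1}\arcsin(kr)+\kappa(r),\tag{2.3}$$

where $0\le z\le\pi/(2k)$ and the second equation defines $r=r(z)$. This is a smooth metric on $\mathbf S^n$, and is round of radius $1/k$ when $\kappa=0$. For $n=2$, the two points of $\mathbf S^0$ label the hemispheres.

Our functions $w$ will depend only on $q=(r\cos\theta,r\sin\theta)$ and be supported in a disc independent of $k$. The surfaces on which the $\mathbf S^{n-2}$ coordinate is constant are totally geodesic, so we may work on such a disc. There $J_\tau$ is the two-dimensional Jacobian multiplied by a ratio of values of $\cos^{n-2}(kz)$. These expressions extend smoothly to $k=0$. Constants in this section are independent of $k$ and of a second small parameter $\ell>0$.

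**Lemma 2.1.** *For all small $k$ and $\ell$, there are a number $a=a(k)$, tending to $1$ as $k\to0$, and a function $\kappa$ with*

$$|\kappa|\le C\ell^{3/2},\qquad|\kappa^{(i+1)}|\le C_i\ell^{3/2-i}\quad(i\ge0),\tag{2.4}$$

*such that the following holds for $|r-1|\le1/10$. The local potential $w=a\theta$ gives*

$$\Phi_{\pm1}(r,\theta)=(R(r),\theta\pm\Theta(r)),\tag{2.5}$$

*where $R(1)\to\sqrt2$ as $k\to0$, and*

$$|R'(r)|\le C(|r-1|+\ell),\qquad R'(1+\ell x)=\ell\,m(x)\quad(|x|\le8).\tag{2.6}$$

*Proof.* The vector $\nabla(a\theta)$ is tangent to the circle of radius $r$ and has length $a/r$. By symmetry, $\Phi_{\pm1}$ have the form (2.5). By Clairaut's relation, the geodesic reaches radius $R$ after length

$$\int_r^R\frac{z'(s)\,s\,ds}{\sqrt{s^2-r^2}}.\tag{2.7}$$

Write $\mathrm{len}(r,R)$ for (2.7) when $\kappa=0$. In that case spherical trigonometry shows that the final radius $R_0$ satisfies
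$$R_0(r)^2=r^2+(1-k^2r^2)k^{-2}\sin^2(ka/r).$$
At $k=0$ this is $r^2+a^2r^{-2}$. The implicit function theorem therefore provides $a(k)\to1$ with $R_0'(1)=0$.

Let $\xi$ be a cut-off function equal to one on $[-8,8]$ and supported in $[-9,9]$. With $x=(r-1)/\ell$, put
$$R(r)=R_0(r)+\xi(x)\Big(R_0(1)-R_0(r)+\ell^2\int_0^xm\Big).$$
Then $|(R-R_0)^{(i)}|\le C_i\ell^{2-i}$, and (2.6) holds. The function
$$T(r)=\mathrm{len}(r,R_0(r))-\mathrm{len}(r,R(r))$$
is supported in $|r-1|\le9\ell$ and satisfies $|T^{(i)}|\le C_i\ell^{2-i}$.

Let $\kappa_0$ vanish for $r\geq1+9\ell$ and satisfy
$$\kappa_0'(r)=-\frac2\pi\int_r^\infty\frac{T'(s)\,ds}{\sqrt{s^2-r^2}}=-\frac2\pi\int_0^\infty\frac{T'(r+s)\,ds}{\sqrt{s(2r+s)}}.$$
The last integrand is supported in an interval of length at most $18\ell$. Differentiation under the integral sign thus gives (2.4) for $\kappa_0$ on $r\ge1/2$. We obtain $\kappa$ by cutting off $\kappa_0$ within $(1/2,3/4)$.

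For $r\geq3/4$, Abel's inversion formula gives
$$\int_r^\infty\frac{\kappa'(s)\,s\,ds}{\sqrt{s^2-r^2}}=T(r).$$
Since $R(r)>5/4$, the length (2.7) up to radius $R(r)$ equals $\mathrm{len}(r,R(r))+T(r)=a/r$, as required. ∎

We use this metric from now on. Near $r=1$, let $p$ and $P$ be the vector of first partial derivatives and the matrix of second partial derivatives of $w-a\theta$ with respect to $(r,\theta)$. Then $J_\pm$ is a smooth function $J_\pm(r,p,P)$. In the Euclidean case, with $a=1$,

$$J_\pm(1,0,P)=L_\pm P+\det P,\qquad L_\pm P=2P_{12}\pm(P_{11}+P_{22}).\tag{2.8}$$

We introduce the rescaled Jacobians
$$\hat J_\pm(x,p,P)=\ell^{-1}J_\pm(1+\ell x,\ell^2p,\ell P).$$
Replacing $w(r,\theta)$ by $-w(r,-\theta)$ reflects the geodesics and reverses time, so

$$\hat J_+(x,-p_1,p_2,-P_{11},P_{12},-P_{22})=\hat J_-(x,p_1,p_2,P_{11},P_{12},P_{22}).\tag{2.9}$$

**Lemma 2.2.** *The following hold as $k,\ell\to0$.*

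(i) *If $w\to w_0$ in $C^2$, with supports in a fixed disc, then $J_\tau\to\det(I+\tau D^2w_0)$ uniformly in $q$ and $|\tau|\leq1$. Here $D^2$ is the Cartesian Hessian.*

(ii) *For $|r-1|\le1/10$ and $|p|\le1$,*
$$J_\pm\ge L_\pm P-C\big(|r-1|+\ell+|p|^{1/2}\big)-C\big(|r-1|+|p|+|P|+o(1)\big)|P|.$$

(iii) *For $|x|\leq8$, the function $\hat m(x)=\hat J_\pm(x,0,0)$ eventually satisfies $m\le\hat m\le2m$. Moreover $\hat J_\pm-\hat m-L_\pm P\to0$, with all derivatives, uniformly for $|x|\le8$ and bounded $(p,P)$.*

(iv) *The function $r(z)-k^{-1}\sin kz$ is $O(\ell^{1/2})$ in $C^2$ and $O(\ell^{-1/2})$ in $C^3$.*

*Proof.* Call a family of maps *controlled* if, on compact sets and for each $i\ge0$, it differs from its counterpart for $\kappa=0$ by $O(\ell^{3/2-i})$ in $C^i$. This property is preserved by composition, by inversion, and by passing from a vector field to its flow over a bounded time interval. For $i\le1$ this follows from the mean value theorem and Gronwall's inequality. For $i\ge2$ it follows inductively from the chain rule, since a derivative of order $j\ge1$ is $O(\ell^{1-j})$, with an additional factor $\ell^{1/2}$ when $j\ge2$.

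By (2.4), the functions $z(r)$, $z'(r)$, $r(z)$ and $r'(z)$ are controlled. This gives (iv). The geodesic equations in the coordinates $(z,\theta)$ involve only $r(z)$ and $r'(z)$, and are unperturbed near the pole. Hence the position at time $\tau$ is a controlled function of the initial point and covector, in either system of coordinates. The volume density is also controlled.

It follows that $J_\tau$ is a quadratic polynomial in the second derivatives of $w$, whose coefficients differ from those for $\kappa=0$ by $O(\ell^{1/2-i})$ in $C^i$. This gives (i). In polar coordinates we write
$$J_\pm=c_0(r,p)+c_1(r,p)\cdot P+c_2(r,p)\det P,$$
where the coefficients depend on the sign.

By (2.5), $c_0(r,0)$ is $R'(r)$ times a ratio of volume densities, and this ratio tends to $\sqrt2$ when $r=1+\ell x$. So (2.6) gives the bounds on $\hat m$, and $|c_0(r,0)|\le C(|r-1|+\ell)$. Further,
$$|c_0(r,p)-c_0(r,0)|\le C|p|+C\min\{\ell^{1/2},\ell^{-1/2}|p|\}\le C|p|^{1/2}.$$
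By (2.8), $c_1=L_\pm+O(|r-1|+|p|)+o(1)$, and $c_2$ is bounded. This proves (ii).

Finally, with $r=1+\ell x$,
$$\hat J_\pm-\hat m=\ell\int_0^1\partial_pc_0(r,s\ell^2p)\cdot p\,ds+c_1(r,\ell^2p)\cdot P+\ell c_2(r,\ell^2p)\det P.$$
Each differentiation of a coefficient with respect to $x$ or $p$ supplies a factor $\ell$ or $\ell^2$, so (iii) follows. ∎

## 3. Ending the degenerate circles

The function $a\theta$ is not single valued, so we must depart from it somewhere along each degenerate circle. Condition (c) requires $J_+=J_-$ to infinite order during this departure. The equation $J_+=J_-$ is elliptic, and unique continuation obstructs solving it on a full neighbourhood. We therefore solve it outside a system of thin gaps, in which the error is smaller than every power of $m$.

For a function $S(x,y)$ we write $\hat J_\pm[S]=\hat J_\pm(x,DS,D^2S)$ and $L_\pm S=L_\pm D^2S$. Given an integer $N$, let
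$$E(y)=\exp(-N^4-y^{-4})\quad(y>0),\qquad E(y)=0\quad(y\le0).$$

**Lemma 3.1.** *There is an integer $N$ with the following property. Let $\hat J_\pm$ be smooth functions on $\{|x|\le8,\ |p|\le1,\ |P|\le1\}$ that satisfy (2.9) and*
$$\hat J_\pm(x,0,0)=\hat m(x)\ge m(x),\qquad\|\hat J_\pm-\hat m-L_\pm P\|_{C^4}\le2^{-N}.$$
*Then there is a $C^\infty$ function $S$ on $[-6,6]\times(-\infty,6]$, vanishing for $y\le0$, such that $\|S\|_{C^2}\le1$ and*

$$\hat J_\pm[S]\ge\tfrac12\big(m(x)+E'(y)\big),\tag{3.1}$$

$$\big|D^i\big(\hat J_+[S]-\hat J_-[S]\big)\big|\le C_{ij}\,m(x)^j\qquad(i,j\ge0).\tag{3.2}$$

*Proof.* We take $N$ large. Until the last step, constants depend on neither $N$ nor $\hat J_\pm$.

*The equation.* By (2.9), the linear part of $\hat J_+-\hat J_-$ at $(p,P)=0$ involves only $p_1$, $P_{11}$ and $P_{22}$. Dividing $\hat J_+-\hat J_-$ by the coefficient of $P_{11}$ in this linear part, which is close to $2$, we obtain

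$$F[S]=\mathcal LS+\mathcal Q[S],\qquad\mathcal L=\partial_x^2+\beta(x)\partial_x+\gamma(x)\partial_y^2.\tag{3.3}$$

Here $\beta$ and $\gamma-1$ are $O(2^{-N})$ in $C^3$. The function $\mathcal Q(x,p,P)$ is bounded in $C^3$, and vanishes with its first derivatives at $(p,P)=0$.

*Scales.* For $0<y\le8$ let $t=\max\{N,1/y\}$ and $\rho=t^{-2}2^{-t}$. Since $E'=4y^{-5}E$, we have

$$E\le e^{-t^4},\qquad|E^{(i)}|\le C_it^{5i}E,\qquad E\le CE',\qquad t^4E\le CN^4E'.\tag{3.4}$$

On the disc of radius $4\rho$ about $X=(x,y)$, the quantities $t$, $\rho$ and $E$ vary by bounded factors. We write $|f|_X$ for the $C^{0,1/2}$ norm of $f(X+\rho\,\cdot)$ on the unit disc.

*An approximate solution.* Choose a smooth partition of unity $(\eta_j(y))_{j\ge N}$, with $\eta_j$ supported where $|t-j|\le1$ and $|\eta_j^{(i)}|\le C_ij^{2i}$. For instance, take translates of one bump function in the variable $1/y$ and merge those of index at most $N$.

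Let $b_j$ be the function of period $2^{-j}$ with $b_j''=4^j(\sigma_j-1)$ and $\min b_j=1$. Then $|b_j'|\le2^j$ and $1\le b_j\le2$. Define
$$B=E\sum_j4^{-j}\eta_jb_j,\qquad\bar\sigma=\sum_j\eta_j\sigma_j,\qquad V=\frac{E\bar\sigma}B,\qquad S_0=-\partial_xB.$$
The function $B$ is comparable to $4^{-t}E$. The rescaled functions $\rho^2V(X+\rho\,\cdot)$ are nonnegative and uniformly bounded in each $C^i$. Direct differentiation gives

$$\partial_xS_0=E(1-\bar\sigma),\qquad|DS_0|_X+|D^2S_0|_X\le C4^tE,\tag{3.5}$$

$$|\partial_y^2B|_X+\sum_{i=0}^2|\partial_y^iS_0|_X\le Ct^{10}2^{-t}E.\tag{3.6}$$

Let $G$ be the support of $\bar\sigma$ in $\{y>0\}$; these are the gaps. By (2.2),

$$m(x)\ge e^{-(t+1)^2}\qquad((x,y)\in G).\tag{3.7}$$

*The linear problem.* We have $\partial_x^2B-VB=-E$, so (3.6) gives
$$(\mathcal L-V)B\le-E/2.$$
Consider the Banach space of functions on $\{y>0\}$ that vanish outside $[-7,7]\times(0,7]$ and have finite norm $\|f\|=\sup_X|f|_X/E(y)$.

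For such $f$, solve $(\mathcal L-V)u=-f$ on $(-8,8)\times(\epsilon,8)$ with zero boundary values [8, Theorem 6.13]. The maximum principle gives $|u|\le2\|f\|B$. It also shows that the solutions for $\epsilon'<\epsilon$ differ by at most $2\|f\|\max_xB(x,\epsilon)$ on their common domain. Hence they converge as $\epsilon\to0$ to a solution $u_f$, which depends linearly on $f$.

The interior Schauder estimate on the rescaled discs now gives, for $|x|,y\le15/2$,

$$|Du_f|_X+|D^2u_f|_X\le C\rho^{-2}4^{-t}E\|f\|=Ct^4E\|f\|.\tag{3.8}$$

*The nonlinear problem.* By (3.5),
$$\mathcal LS_0=f_0-E(\partial_x\bar\sigma+\beta\bar\sigma),\qquad f_0=\beta E+\gamma\,\partial_y^2S_0.$$
Let $\zeta$ be a fixed cut-off function, equal to one for $|x|,y\le13/2$ and supported where $|x|,y\le7$. Consider the map
$$f\mapsto\zeta\big(f_0+\mathcal Q[S_0+u_f]\big)$$
on the unit ball. By (3.6), $\|\zeta f_0\|\le CN^{10}2^{-N}$. Since $\mathcal Q$ vanishes to second order, (3.5) and (3.8) show that the term containing $\mathcal Q$ has norm and Lipschitz constant at most $C\sup16^tE\le Ce^{-N}$.

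The map is therefore a contraction of the unit ball, and its fixed point satisfies $\|f\|\le CN^{10}2^{-N}$. Put $S=S_0+u_f$. Then $\|S\|_{C^2}\le1$, and where $\zeta=1$ we have

$$F[S]=Vu_f-E(\partial_x\bar\sigma+\beta\bar\sigma).\tag{3.9}$$

The right side vanishes outside $G$.

*Positivity.* By hypothesis,
$$\hat J_\pm[S]\ge m+L_\pm S-C2^{-N}(|DS|+|D^2S|).$$
Outside $G$ we have $\partial_xS_0=E$, $\partial_x^2S_0=0$ and $\partial_x\partial_yS_0=E'$. By (3.4), (3.6) and (3.8), the other first and second derivatives of $S_0$, and those of $u_f$, are $O(N^{14}2^{-N}E')$. Hence $\hat J_\pm[S]\ge m+E'$ outside $G$.

On $G$ we have $|DS|+|D^2S|+E'\le C4^te^{-t^4}$. By (3.7), this is an arbitrarily small multiple of $m$ when $N$ is large. This proves (3.1), and we now fix $N$.

*Smoothness.* For $X\in[-6,6]\times(0,6]$, let $\hat S=\rho^{-2}S(X+\rho\,\cdot)$. Its $C^{2,1/2}$ norm on the unit disc is at most $C8^tE$. By (3.9) it solves
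$$F(x,\rho D\hat S,D^2\hat S)-\rho^2V\hat S=-VS_0-E(\partial_x\bar\sigma+\beta\bar\sigma).$$
This equation is uniformly elliptic, and its data are bounded in each $C^i$ in the rescaled variable, uniformly in $X$. By [8, Lemma 17.16] and the Schauder estimates for the differentiated equation, $\hat S$ is smooth and uniformly bounded in each $C^i$ on the disc of radius $1/2$.

Interpolation between $C^0$ and $C^{4i}$ gives
$$|D^iS(X)|\le C_i\rho^{2-i}(8^tE)^{3/4}\le C_i'e^{-t^4/2}.$$
Thus $S$ extends smoothly by zero to $y\le0$. Since $F(x,0,0)=0$, every derivative of $F[S]$ is also $O(e^{-t^4/2})$. These derivatives vanish outside $G$, and on $G$ we have $e^{-t^4/2}\le C_jm^j$ by (3.7). This proves (3.2). ∎

## 4. Transportation on nearly round spheres

In the variables $x_\pm=x\pm y$ we have $L_\pm=\pm4\,\partial^2/\partial x_\pm^2$. To first order, therefore, we increase both Jacobians by adding a function that is convex in $x_+$ and concave in $x_-$. For $X=(x,y)$, let
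$$\Xi_0(X)=|X|\,xy,\qquad Q_j=\{|x|+|y|\le j\}.$$
Let $q_0$ be the point $r=1$, $\theta=0$.

**Lemma 4.1.** (i) *There is a smooth function $\Xi$ on $\mathbf R^2$ that vanishes on $Q_3$, satisfies $L_\pm\Xi\ge0$ everywhere, and satisfies $L_\pm\Xi\ge|X|$ outside $Q_5$. Moreover $|D^i\Xi|\le C|X|^{3-i}$ for $i\le2$, and $\ell^3\Xi(\cdot/\ell)\to\Xi_0$ in $C^2_{\rm loc}$ as $\ell\to0$.*

(ii) *Let $\Lambda$ be sufficiently large, and then $\delta>0$ sufficiently small. There is a compactly supported $C^2$ function $w_0$ on the Euclidean plane that agrees on $|q-q_0|\le\delta/2$ with*
$$w_*=\theta+\Lambda\,\Xi_0(r-1,\theta).$$
*Away from $q_0$, it is smooth and its Hessian has operator norm less than one.*

*Proof.* Write $s=|X|$ and $c=x_\pm^2/(2s^2)\in[0,1]$. Differentiation gives

$$L_\pm\big(h(s)xy\big)=2h+(7c-2c^2-1)\,sh'+c(2c-1)\,s^2h''.\tag{4.1}$$

In particular $L_\pm\Xi_0\ge|X|$.

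(i) Let $0\le\chi\le1$ be smooth, equal to one on $[-4,4]$ and supported in $(-5,5)$. Let $\phi$ be smooth, convex and zero on $[-3,3]$, with $\phi''$ compactly supported and $\phi''(s)\ge1$ for $4\le|s|\le5$. Put
$$\Xi=\big(1-\chi(x_+)\chi(x_-)\big)\Xi_0+C_0\big(\phi(x_+)-\phi(x_-)\big).$$
The terms of $L_\pm\Xi$ that contain derivatives of $\chi$ are bounded and occur only where $\phi''(x_\pm)\ge1$. A large $C_0$ absorbs them, and the stated properties follow.

(ii) Choose $h$ with $h(s)=s$ for $s\le1$ and $sh'/h=\vartheta(\log s)$. Here $\vartheta$ decreases smoothly from $1$ to $0$ over a bounded interval, with $|\vartheta'|\le1/4$. Then $h$ is eventually constant and
$$|s^2h''/h|=|\vartheta'+\vartheta^2-\vartheta|\le1/2.$$
So (4.1) is at least $h/2$. The same holds for $h_\delta(s)=\delta h(s/\delta)$, and $h_\delta\le C\delta$.

In the Cartesian coordinates $Y=q-q_0$ we have
$$w_*=Y_2-Y_1Y_2+\Lambda\Xi_0(Y)+e(Y),$$
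where $|D^ie|\le C|Y|^{3-i}$ for $i\le2$ and $|Y|\le1/\Lambda$, with $C$ independent of $\Lambda$. Let $0\le\xi\le1$ be smooth, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Put
$$w_1=Y_2-Y_1Y_2+\Lambda h_\delta(|Y|)Y_1Y_2+\xi(|Y|/\delta)\,e.$$
The calculation in (2.8) gives
$$\det(I\pm D^2w_1)\ge(\Lambda/2-C-C\Lambda^2\delta)\,h_\delta(|Y|)>0\qquad(Y\ne0).$$
The traces of $I\pm D^2w_1$ are close to $2$, so $\|D^2w_1\|<1$ for $Y\ne0$.

For $|Y|\geq1$, the function $w_1$ is a quadratic polynomial. Take $w_0=\xi(\lambda^{-1}\log|Y|)\,w_1$ with $\lambda$ large. The derivatives of this cut-off contribute only $O(1/\lambda)$ to the Hessian, and only in that region. ∎

By Lemma 2.2(iii), Lemma 3.1 applies to our metric for all small $k$ and $\ell$. Let $\tilde S$ be the product of
$$S(x,y-1)-S(x,-y-1)$$
with a fixed cut-off function that equals one near $Q_5$ and is supported in $(-6,6)^2$. By (2.9), on $Q_5$ the function $\tilde S$ satisfies (3.2) and

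$$\hat J_\pm[\tilde S]\ge\tfrac12\big(m(x)+E'(|y|-1)\big).\tag{4.2}$$

With $\xi$ as in the preceding proof, define
$$w_{\rm in}=a\theta+\ell^3(\Lambda\Xi+\tilde S)\Big(\frac{r-1}\ell,\frac\theta\ell\Big),\qquad w=w_0+\xi\Big(\frac{2|q-q_0|}\delta\Big)(w_{\rm in}-w_*).$$
Since $w=w_{\rm in}$ for $|q-q_0|\le\delta/4$, this defines a $C^\infty$ function on the sphere.

**Proposition 4.2.** *One can fix $\Lambda$ and $\delta$ so that, for all sufficiently small $k$ and $\ell$, the function $w$ satisfies the hypotheses of Lemma 1.2 with*
$$Z=\{r\in1+\ell K,\ |\theta|\le\ell\}\times\mathbf S^{n-2}.$$

*Proof.* We have $w\to w_0$ in $C^2$ as $k,\ell\to0$. By Lemmas 2.2(i) and 4.1(ii), eventually $J_\tau>0$ for all $|\tau|\le1$ wherever $|q-q_0|\ge\delta/4$.

In the remaining disc, write $X=(r-1,\theta)=\ell(x,y)$, so $|X|\le\delta$. We consider three regions.

Outside $Q_5$ we have $|X|\ge\ell$ and
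$$|p|\le C\Lambda|X|^2,\qquad|P|\le C\Lambda|X|,\qquad L_\pm P\ge(\Lambda-C)|X|.$$
Lemma 2.2(ii) gives
$$J_\pm\ge\big(\Lambda-C\Lambda^{1/2}-C\Lambda^2\delta-o(1)\big)|X|,$$
with $C$ independent of $\Lambda$ and $\delta$. We fix $\Lambda$ large and then $\delta$ small, so that Lemma 4.1(ii) applies and this lower bound is positive.

On $Q_5\setminus Q_3$, Lemma 2.2(iii) gives
$$\ell^{-1}J_\pm=\hat J_\pm[\tilde S]+\Lambda L_\pm\Xi+o(1).$$
The right side of (4.2) is independent of $k$ and $\ell$, and vanishes only on $K\times[-1,1]\subset Q_2$. It is thus bounded below by a positive constant on $Q_5\setminus Q_3$. Hence $J_\pm>0$ there for small $k$ and $\ell$.

On $Q_3$ we have $J_\pm=\ell\hat J_\pm[\tilde S]$. By (4.2), this is positive off $K\times[-1,1]$. On that set it equals $\ell\hat m=0$. This identifies $Z$, and (c) follows from (3.2) and $J_+\ge\ell m/2$.

On $Z$ the maps $\Phi_{\pm1}$ are given by (2.5). Since $K$ has empty interior, (2.6) shows that $R$ is strictly increasing for $|x|\le8$. This gives (b).

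It remains to check (a) for $|q-q_0|\le\delta/4$. The two-dimensional Jacobian is $\det\mathsf Y(\tau)$, where the Jacobi matrix satisfies
$$\mathsf Y''+\mathsf R\mathsf Y=0,\qquad\mathsf Y(0)=I,\qquad\mathsf Y'(0)=\mathrm{Hess}\,w.$$
By Lemma 2.2(iv), the curvature term $\mathsf R$ is $O(k^2+\ell^{1/2})$. The eigenvalues of $\mathrm{Hess}\,w$ are within $C\Lambda\delta+o(1)$ of $1$ and $-1$. Since $\delta$ may be chosen with $\Lambda\delta$ as small as we please, $\det\mathsf Y$ is close to $1-\tau^2$ in $C^2[-1,1]$, and hence concave. It equals one at $\tau=0$ and is nonnegative at $\tau=\pm1$, so it is positive for $|\tau|<1$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $n\ge2$, $0<\alpha<1/2$ and $\varepsilon>0$. There is a $C^\infty$ metric on $\mathbf S^n$, within $\varepsilon$ of the unit round metric in $C^{2,\alpha}$, and a strictly positive $C^\infty$ probability density $v$ with respect to its normalized volume $\mu$, such that the optimal map $\Psi=\exp(\nabla\psi)$ from $\mu$ to $\nu=v\mu$ has the following properties.*

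(i) *$\Psi$ is a homeomorphism and $\psi\in C^1$.*

(ii) *The singular set $\Sigma$ is a union of uncountably many disjoint smooth compact hypersurfaces with boundary, and $\Psi$ is not Lipschitz near any point of $\Sigma$. In particular, $\Sigma$ is not $\sigma$-finite for $\mathcal H^{n-1}$, and is not countably $\mathcal H^{n-1}$-rectifiable.*

(iii) *The derivatives of $\Psi$ and $\nabla\psi$ have nonzero Cantor parts, so neither map belongs to $W^{1,1}$ or to $SBV$.*

(iv) *$\mathrm{Ent}(\nu\mid\mu)>\mathcal E(\psi)$.*

*Proof.* Fix a small $k$ and apply Proposition 4.2 and Lemma 1.2. This gives $v$ and (i). By Lemma 2.2(iv) and interpolation, the metric (2.3) differs from the round metric of radius $1/k$ by $O(\ell^{1/2-\alpha})$ in $C^{2,\alpha}$. Multiplying the metric by $k^2$ does not change the optimal map, so we obtain the required approximation by taking $\ell$ small. We verify the other statements for the metric (2.3).

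The map $\Psi$ is a smooth local diffeomorphism off $\Phi_{-1}(Z)$. By (2.5), this set is the disjoint union over $s\in1+\ell K$ of the hypersurfaces
$$\{r=R(s),\ |\theta+\Theta(s)|\le\ell\}\times\mathbf S^{n-2}.$$

On the open set $O=\{-1<x<2,\ |y|<1\}\times\mathbf S^{n-2}$ we have $w=a\theta$. By (1.3), at a point $q$ of the open set $\Phi_{-1}(O)$ with radial coordinate $r$,

$$d(q,\Psi(q))=\|\nabla\psi(q)\|=\frac{2a}{R^{-1}(r)}.\tag{4.3}$$

Since $R'=0$ on $1+\ell K$, the function (4.3) is not Lipschitz near any point of $\Phi_{-1}(Z\cap O)$. These points are dense in $\Phi_{-1}(Z)$. Thus $\Psi$ is not Lipschitz near any point of $\Phi_{-1}(Z)$, and $\Sigma=\Phi_{-1}(Z)$.

A $\sigma$-finite measure cannot charge uncountably many disjoint measurable sets, while every countably $\mathcal H^{n-1}$-rectifiable set is $\sigma$-finite for $\mathcal H^{n-1}$. This proves (ii).

The function $R^{-1}$ maps the null set $R(1+\ell K)$ onto a set of measure greater than $\ell/2$. Take $s$ to be a point of density of $1+\ell K$. On a coordinate box in $\Phi_{-1}(O)$ centred at a point of radius $R(s)$, the function (4.3) depends on $r$ alone and is not absolutely continuous. Hence neither $\Psi$ nor $\nabla\psi$ belongs to $W^{1,1}$.

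Both maps are $BV$, by semiconvexity, and both are continuous. The singular parts of their derivatives are therefore nonzero and contain no jumps, which proves (iii). Finally, (iv) follows from Proposition 1.1. ∎

**Corollary 4.4.** *Every connected, compact $C^\infty$ manifold without boundary of dimension $n\ge2$ has a $C^\infty$ metric and a strictly positive $C^\infty$ density for which (i)–(iv) hold. When $n=2$, the metrics that admit such a density are dense in the $C^2$ topology among all smooth metrics.*

*Proof.* The support of $w$, and all the nonconstant geodesics $\Phi_\tau(q)$, lie inside a region $\{r\le r_*\}\times\mathbf S^{n-2}$, where $r_*$ is independent of $k$ and $\ell$. This region embeds in a coordinate ball of any $n$-manifold. We extend the metric arbitrarily and extend $w$ by zero. The hypotheses of Lemma 1.2 still hold, and the proof of (i)–(iv) is unchanged.

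For $n=2$ one disc suffices. The formulas of section two depend analytically on the curvature $k^2$, which may therefore be any small real number. In normal coordinates about a point, a smooth surface metric agrees to second order with a metric of constant curvature. After a $C^2$ small change, we may thus assume that the curvature is constant on a small disc. We dilate until this disc is large and its curvature is small, carry out the construction there, and undo the dilation. The further change in the metric tends to zero in $C^2$ as $\ell\to0$. ∎

**Remarks.** (1) In Theorem 4.3 all sectional curvatures are arbitrarily close to one, so no curvature pinching hypothesis removes the Cantor term from (1.2). By [7], the theorem fails with $C^4$ in place of $C^{2,\alpha}$. We do not determine the threshold between these topologies, and the construction does not apply to real analytic metrics.

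(2) The function $m$ vanishes to infinite order on $K$, so $R(1+\ell K)$ has box dimension zero. Hence $\Sigma$ has Hausdorff dimension exactly $n-1$. The examples are consistent with a Riemannian version of the dimension bound in [3], and show that such a bound cannot be strengthened to $\sigma$-finiteness or rectifiability.
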